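# On level sets and gradient inequalities of penalized generalized Fischer-Burmeister merit functions for feasible monotone complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The penalized merit functions $\Psi$ built on $\phi_p(a,b)=\|(a,b)\|_p-(a+b)$ are known to have bounded level sets, and only solutions as stationary points, when the nonlinear complementarity problem is monotone and strictly feasible. We weaken strict feasibility to feasibility, so that level sets may be unbounded, and prove three gradient inequalities. For a continuously differentiable mapping that is monotone, or more generally $P_*(\kappa)$, on $\mathbb R^n$, we have $(1+\|x\|)\|\nabla\Psi\|\ge c\Psi^{p+1/2}$ on every level set. For a real analytic monotone mapping, $\|\nabla\Psi\|\ge c\Psi^{1-1/(2m)}$ for some integer $m\ge1$ on the whole of a sufficiently low level set. If this mapping is a nonconstant polynomial, its degree can serve as $m$ in every dimension, which is sharp for each odd degree. For a linear problem with a sufficient matrix, $\|\nabla\Psi\|^2\ge c\Psi$ on every level set. Consequently, from any starting point, steepest descent drives $\Psi$ to zero in the first case and converges to a solution in the other two. In the last case it converges linearly if $p\ge2$.

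**Key words.** NCP-function, merit function, level sets, feasibility, gradient inequality, linear convergence.

## 1 Introduction

Given a continuously differentiable mapping $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a vector $x$ with

$$x\ge0,\quad F(x)\ge0,\quad\langle x,F(x)\rangle=0.\tag{1}$$

We write $S$ for its solution set. A point $\hat x\ge0$ is *feasible* if $F(\hat x)\ge0$ and *strictly feasible* if $F(\hat x)>0$. The NCP is called feasible, or strictly feasible, if it has such a point.

A standard approach to (1) is to minimize a merit function assembled from an NCP-function, that is, a function on $\mathbb R^2$ that vanishes exactly where $\min\{a,b\}=0$. One example is the generalized Fischer-Burmeister function

$$\phi_p(a,b):=\|(a,b)\|_p-(a+b),\qquad p>1.\tag{2}$$

Its merit function can have unbounded level sets even for strictly feasible monotone problems. This led to the penalized functions

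$$\begin{aligned}\phi_1(a,b)&:=\phi_p(a,b)-\alpha a_+b_+,\\ \phi_3(a,b)&:=\sqrt{\phi_p(a,b)^2+\alpha(a_+b_+)^2},\\ \phi_4(a,b)&:=\sqrt{\phi_p(a,b)^2+\alpha[(ab)_+]^2},\end{aligned}\tag{3}$$

where $\alpha>0$. They were studied for $p=2$ in [6, 23, 26] and for integers $p\ge2$ by J.-S. Chen [7], whose numbering we keep. We omit the function $\phi_2=\phi_p-\alpha(ab)_+$ of [7]. It vanishes at $a=b=-(2+2^{1/p})/\alpha$, so it is not an NCP-function. For $\phi\in\{\phi_1,\phi_3,\phi_4\}$, put

$$\psi:=\tfrac12\phi^2,\qquad\Psi(x):=\sum_{i=1}^n\psi(x_i,F_i(x)),\qquad\mathcal L(\gamma):=\{x\mid\Psi(x)\le\gamma\}.\tag{4}$$

Two results of [7] justify minimizing $\Psi$. A stationary point at which the Jacobian is a $P_0$-matrix solves the NCP [7, Prop. 3.4]. The level sets are bounded under Condition A of [6], which holds for strictly feasible monotone problems [7, Prop. 4.1]. Together they show that descent methods succeed on such problems. They give no rate of convergence, and the argument breaks down when $S$ is unbounded. That already happens for a solvable linear program in which a free variable is split into two nonnegative ones.

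In this paper, we assume only that the NCP is feasible, and we prove the following.

(i) If $F$ is monotone, or more generally a $P_*(\kappa)$-function, then on every level set

$$(1+\|x\|)\,\|\nabla\Psi(x)\|\ge c\,\Psi(x)^{p+1/2}.\tag{5}$$

The order of the weight $1+\|x\|$ cannot be lowered. The full statement, Prop. 4.1, contains both results of [7] for strictly feasible monotone problems.

(ii) If $F(x)=Mx+q$ with a sufficient (for instance, positive semidefinite) matrix $M$, then every level set carries the Polyak-Łojasiewicz inequality

$$\|\nabla\Psi(x)\|^2\ge c\,\Psi(x).\tag{6}$$

No nondegeneracy, uniqueness or boundedness of solutions is needed (Prop. 5.1).

(iii) If $F$ is monotone and real analytic on $\mathbb R^n$, then there are $\gamma_0>0$ and an integer $m\ge1$ such that

$$\|\nabla\Psi(x)\|\ge c\,\Psi(x)^{1-\frac1{2m}}\tag{7}$$

on the whole of the possibly unbounded set $\mathcal L(\gamma_0)$. For a nonconstant polynomial mapping one can take $m=\deg F$, and this is sharp for each odd degree (Prop. 5.2).

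Hence steepest descent on $\Psi$ produces a minimizing sequence in case (i), and converges to a solution in cases (ii) and (iii). For $p\ge2$ we also obtain rates in these two cases.

We next describe the closest work known to us. The papers [8, 9] continue [7] with further NCP-functions, error bounds and convergence results. Their error bounds and rates use strong monotonicity or the uniform $P$-property. Unbounded stationary sequences of Fischer-Burmeister type merit functions were studied in [12, 20], under assumptions imposed along the sequence. The method of [22] converges on solvable monotone problems, but it is globalized by projections and not by descent on a merit function. A gradient inequality with exponent $1/2$ for the D-gap function is proved in [16] under an additional regularity assumption. For polynomial data that need not be monotone, [10, 19] give Łojasiewicz-type inequalities with explicit exponents, which deteriorate as $n$ grows. By contrast, (5)-(7) are uniform on unbounded sets, and the exponent in (7) for polynomials does not depend on $n$.

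Sec. 2 collects definitions and known tools, and Sec. 3 gives the estimates for $\psi$. We prove (5) in Sec. 4, and (6) and (7) in Sec. 5. Sec. 6 treats the convergence of iterates.

Throughout, $p>1$ is real, $\alpha>0$, and $\psi$ comes from any of the three functions in (3). We write $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$, componentwise for vectors, and $\|\cdot\|$ is the Euclidean norm. The Jacobian of $F$ is $F'(x)$, and $\nabla F(x)=F'(x)^T$. For an index set $Z$, the vector $w_Z$ is obtained from $w$ by setting the entries outside $Z$ to zero. The letters $c$ and $K$ denote positive constants that may change from line to line. They may depend on the problem and on the level $\gamma$, but not on $x$.

## 2 Preliminaries

Let $\kappa\ge0$. We call $F$ a *$P_*(\kappa)$-function* if, for all $x,\xi\in\mathbb R^n$, the products $\pi_i=(x_i-\xi_i)(F_i(x)-F_i(\xi))$ satisfy

$$\sum_i(\pi_i)_-\le(1+4\kappa)\sum_i(\pi_i)_+.\tag{8}$$

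For $\kappa=0$ this says that $F$ is *monotone*. A matrix $M$ is a $P_*(\kappa)$-matrix [15] if $x\mapsto Mx$ is a $P_*(\kappa)$-function. The matrices with this property for some $\kappa$ are exactly the *sufficient* matrices [25]. Applying (8) to $\xi+th$ and $\xi$, dividing by $t^2$ and letting $t\to0$, we see that all Jacobians of a $P_*(\kappa)$-function are $P_*(\kappa)$-matrices.

A $P_0$-matrix is one with nonnegative principal minors. For such a matrix $M$ and any $v\ne0$, some index has $v_i\neq0$ and $v_i(M^Tv)_i\ge0$. *Condition A* requires that $\max_i(x_i^k)_+(F_i(x^k))_+\to\infty$ whenever $\|x^k\|\to\infty$ while $x^k$ and $F(x^k)$ stay bounded below.

Put $w(x):=(x,F(x))\in\mathbb R^{2n}$. The indices $i$ and $n+i$ are called *partners*, and $j'$ denotes the partner of $j$. Let $g(x):=(u,v)$, where $u_i=\nabla_a\psi(x_i,F_i(x))$ and $v_i=\nabla_b\psi(x_i,F_i(x))$. Then

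$$\nabla\Psi(x)=u+\nabla F(x)v,\qquad\langle\nabla\Psi(x),h\rangle=\langle g(x),(h,F'(x)h)\rangle.\tag{9}$$

We need two known tools. The first is Hoffman's bound, together with a consequence of Farkas' lemma.

**Property 2.1** ([14]) *Consider a finite system of linear equations and weak inequalities, and let $\mathrm{viol}(x)$ be the sum of its violations at $x$. If the system is consistent, the distance from $x$ to its solution set is at most $K\,\mathrm{viol}(x)$. Otherwise $\inf_x\mathrm{viol}(x)>0$.*

For the second, *definable* means definable in the polynomially bounded o-minimal structure $\mathbb R_{\rm an}^{\mathbb R}$. Semialgebraic sets, the functions $t\mapsto t^r$ on $(0,\infty)$, and restrictions to closed balls of real analytic functions on $\mathbb R^n$ are definable. So is everything obtained from them by first-order formulas, including compositions and derivatives.

**Property 2.2** ([11, Secs. 2 and 4], [18])

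(a) *If a definable subset of $(s_0,\infty)\times\mathbb R^n$ has a nonempty fibre over each $s>s_0$, then it contains the graph of a definable map $s\mapsto x(s)$.*

(b) *A definable function $f:(s_0,\infty)\to\mathbb R$ is continuously differentiable for large $s$. Either it vanishes for large $s$, or $f(s)/s^\nu$ has a finite nonzero limit as $s\to\infty$ for some $\nu\in\mathbb R$.*

In the latter case we call $\nu$ the *exponent* of $f$. The definable function $sf'(s)/f(s)$ then has a limit in $[-\infty,\infty]$, and l'Hôpital's rule applied to $\log|f(s)|/\log s$ gives

$$sf'(s)/f(s)\to\nu.\tag{10}$$

## 3 Properties of $\psi$

This section makes the sign properties in [7, Prop. 3.3] quantitative. Note that $\psi(a,b)=\psi(b,a)$.

**Proposition 3.1** *Let $\psi$ be as in (4). Then the following hold.*

(a) *$\psi$ is a continuously differentiable NCP-function, and*
$$|\min\{a,b\}|+a_+b_+\le K\sqrt{\psi(a,b)},\qquad|\nabla_b\psi(a,b)|\le K(1+|a|)\sqrt{\psi(a,b)}.$$

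(b) *For every $R>0$ there is $c>0$ such that $\nabla_a\psi\cdot\nabla_b\psi\ge c\,\psi^{p+1}$ at all points where $\psi\le R$ and $|ab|\le R$.*

(c) *If $a>0$ and $|b|\le a$, then*
$$a\nabla_a\psi=2(\omega+\eta)\psi,\qquad b\nabla_b\psi=2(1-\eta)\psi$$
*for some numbers $\omega,\eta$, depending on $(a,b)$, with $0\le\omega\le\min\{1,Ka\}$ and $|\eta|\le K(|b|/a)^{p-1}$.*

**Proof.** (a) Put $f:=|\phi_p|$. We first recall the growth estimate of [8, 24] in the form

$$(2-2^{1/p})\,|\min\{a,b\}|\le f\le4\,|\min\{a,b\}|.\tag{11}$$

To check it, let $a\ge b$. If $b\le0$, then $\phi_p\ge|a|-a-b\ge|b|$. If $b>0$, then $\phi_p(a,b)\le\phi_p(b,b)=-(2-2^{1/p})b$, because $\phi_p$ is nonincreasing in $a$. For the upper bound, $f=|\phi_p(a,b)-\phi_p(a,0)|\le2|b|$ if $a\ge0$, and $f\le2(|a|+|b|)\le4|b|$ if $a<0$.

Since $\phi_p<0$ when $a,b>0$, we have $|\phi_1|=f+\alpha a_+b_+$. With (3) and (11), this shows that $\psi$ is an NCP-function and gives the first inequality.

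Away from the origin, $\nabla\phi_p=-(A,B)$, where
$$A=1-\frac{\operatorname{sgn}(a)|a|^{p-1}}{\|(a,b)\|_p^{p-1}}\in[0,2],\qquad B=1-\frac{\operatorname{sgn}(b)|b|^{p-1}}{\|(a,b)\|_p^{p-1}}\in[0,2].$$
On the set $\{f>0\}$ we therefore have

$$\nabla\psi=\begin{cases}(f+\alpha ab)(A+\alpha b,\ B+\alpha a),&\phi=\phi_1,\ a,b>0,\\ f\,(A,B)+\alpha ab\,(b,a),&\phi\in\{\phi_3,\phi_4\},\ a,b>0,\\ -f\,(A,B)+\alpha ab\,(b,a),&\phi=\phi_4,\ a,b<0,\\ -f\,(A,B),&\text{otherwise.}\end{cases}\tag{12}$$

This expression is continuous on $\{f>0\}$ and tends to zero at each zero of $f$. At such a zero, $\psi$ is differentiable with zero gradient, since $\phi$ is locally Lipschitz. So $\psi$ is continuously differentiable, and the second inequality can be read off from (12).

(b) We may assume $f>0$ and $a\ge b$. In each component of (12) all terms have the same sign. Hence

$$\nabla_a\psi\cdot\nabla_b\psi\ge f^2AB+c\,(a_+b_+)^3.\tag{13}$$

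Let $c_1:=1-2^{-(p-1)/p}$. Suppose first that $|b|\le a$, and put $\tau:=|b|/a$. Then $B\ge c_1$. Also $A=1-(1+\tau^p)^{-(p-1)/p}$ is a concave function of $\tau^p\in[0,1]$, so

$$c_1\tau^p\le A\le\tau^p.\tag{14}$$

Since $\tau=b^2/|ab|\ge f^2/(16R)$, we get $f^2AB\ge cf^{2p+2}$. In the remaining case, $b<0$ and $|a|\le|b|$, so $A\ge c_1$ and $B\ge1$. As $f$ is bounded, again $f^2AB\ge cf^{2p+2}$.

On $\{\psi\le R\}$, both $f$ and $a_+b_+$ are bounded, and $a_-b_-\le Kf^2$ by (11). Thus $\psi\le K(f^2+(a_+b_+)^2)$, and so $\psi^{p+1}\le K(f^{2p+2}+(a_+b_+)^3)$. Now (13) gives the claim.

(c) If $b=0$, take $\omega=\eta=0$. Otherwise put $\varepsilon:=a\nabla_af/f$. By (11) and (14),
$$|\varepsilon|=aA/f\le|b|\tau^{p-1}/f\le K\tau^{p-1}.$$
Since $f$ is positively homogeneous, Euler's identity gives $b\nabla_bf=(1-\varepsilon)f$.

Set $\omega:=0$ if $b<0$. If $b>0$, set
$$\omega:=\frac{\alpha ab}{f+\alpha ab}\quad\text{for }\phi_1,\qquad\omega:=\frac{\alpha(ab)^2}{f^2+\alpha(ab)^2}\quad\text{for }\phi_3,\phi_4.$$
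In every case, differentiation gives both identities with $\eta:=(1-\omega)\varepsilon$. Clearly $0\le\omega\le1$. For $b>0$ we also have $\omega\le Kab/f\le Ka$ by (11). $\square$

## 4 Level sets and a weighted gradient inequality

For monotone problems, stationary points are usually analyzed by pairing $\nabla\Psi$ with the vector $v$ in (9), see [13]. The next lemma extends this device to $P_*(\kappa)$-matrices. Its proof uses an estimate familiar from interior point methods [15].

**Lemma 4.1** *Let $M$ be a $P_*(\kappa)$-matrix, and let $u_iv_i\ge0$ for all $i$. Then*
$$\langle u,v\rangle\le4(1+2\kappa)\,\|v\|\,\|u+M^Tv\|.$$

**Proof.** We may assume $\langle u,v\rangle>0$. Put $e:=u+M^Tv$ and $I:=\{i\mid v_i\ne0\}$. Fix $t>0$, and let $D_i:=u_i/v_i+t\ge t$ for $i\in I$. Consider the linear system
$$h_i=0\quad(i\notin I),\qquad(Mh)_i=D_i(v_i-h_i)\quad(i\in I).$$
A solution of the corresponding homogeneous system has $h_i(Mh)_i=-D_ih_i^2$ on $I$, so it vanishes by (8). Hence the system has a solution $h$.

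Put $Q:=\sum_ID_iv_i^2\ge\langle u,v\rangle$ and $H:=\sum_ID_ih_i^2\ge t\|h\|^2$. Since $h_i(Mh)_i\le D_iv_i^2/4$ on $I$, inequality (8) gives
$$-\kappa Q\le\langle h,Mh\rangle=\sum_ID_ih_iv_i-H\le\tfrac12(Q-H).$$
Thus $H\le(1+2\kappa)Q$. Moreover,
$$Q=\sum_I\big(D_iv_ih_i+v_i(Mh)_i\big)=\langle e+tv,h\rangle\le(\|e\|+t\|v\|)\sqrt{(1+2\kappa)Q/t}.$$
Therefore $\|e\|\ge\sqrt{t\langle u,v\rangle/(1+2\kappa)}-t\|v\|$. Now take $t=\langle u,v\rangle/(4(1+2\kappa)\|v\|^2)$. $\square$

On a level set, the penalty bounds the products $x_iF_i(x)$ from above. The key observation is that a feasible point bounds them from below as well, so that Prop. 3.1(b) applies.

**Proposition 4.1** *Let $F$ be a continuously differentiable $P_*(\kappa)$-function, let $\hat x$ be feasible, and let $\gamma>0$. Then there are $K,c>0$ such that, for all $x\in\mathcal L(\gamma)$:*

(a) *$|x_iF_i(x)|+F_i(\hat x)\,|x_i|+\hat x_i\,|F_i(x)|\le K$ for every $i$;*

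(b) *$(1+\|x\|)\,\|\nabla\Psi(x)\|\ge c\,\Psi(x)^{p+1/2}$.*

*In particular, all stationary points of $\Psi$ are solutions, and the level sets are bounded if $\hat x$ is strictly feasible.*

**Proof.** (a) Write $y=F(x)$ and $\hat y=F(\hat x)$. By Prop. 3.1(a), $x_i,y_i\ge-K$ and $x_iy_i\le(x_i)_+(y_i)_++(x_i)_-(y_i)_-\le K$. So each term on the right of
$$\pi_i:=(x_i-\hat x_i)(y_i-\hat y_i)=x_iy_i+(-\hat y_ix_i)+(-\hat x_iy_i)+\hat x_i\hat y_i$$
is bounded above on $\mathcal L(\gamma)$. Hence all $\pi_i$ are bounded above, and by (8) they are also bounded below. It follows that each term is bounded.

(b) Let $(u,v)=g(x)$. By (a) and Prop. 3.1(b), $u_iv_i\ge c\,\psi(x_i,y_i)^{p+1}$, and so $\langle u,v\rangle\ge c\,\Psi(x)^{p+1}$. By Prop. 3.1(a), $\|v\|\le K(1+\|x\|)\Psi(x)^{1/2}$. Lemma 4.1 with $M=F'(x)$ and (9) now give the result. $\square$

Part (b) implies the compactness condition of Cerami [5] at every positive level. This can replace bounded level sets in the analysis of descent methods. Adapting the conditions of [1], we call $\{x^k\}$ a *descent sequence* if

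$$\Psi(x^k)-\Psi(x^{k+1})\ge\sigma\|\nabla\Psi(x^k)\|\,\|x^{k+1}-x^k\|\tag{15}$$

for a fixed $\sigma>0$, if $x^{k+1}=x^k$ whenever $\nabla\Psi(x^k)=0$, and if the limit of the sequence, when it exists, is stationary.

By *steepest descent* we mean the iteration $x^{k+1}=x^k-t_k\nabla\Psi(x^k)$. Here $\sigma\in(0,1)$ is fixed, and $t_k$ is the largest of $1,\frac12,\frac14,\dots$ that decreases $\Psi$ by at least $\sigma t_k\|\nabla\Psi(x^k)\|^2$. It generates a descent sequence from any starting point, see [3, Prop. 1.2.1].

**Proposition 4.2** *Under the assumptions of Prop. 4.1, every descent sequence satisfies $\Psi(x^k)\to0$. In particular, $\inf\Psi=0$.*

**Proof.** Otherwise $\Psi(x^k)$ decreases to a positive limit. Put $\lambda_k:=\|x^{k+1}-x^k\|/(1+\|x^k\|)$. By (15) and Prop. 4.1(b), $\sum_k\lambda_k<\infty$. Since $1+\|x^{k+1}\|\le(1+\lambda_k)(1+\|x^k\|)$, the sequence is bounded. Therefore $\sum_k\|x^{k+1}-x^k\|<\infty$. The limit is a stationary point with $\Psi>0$, which contradicts Prop. 4.1(b). $\square$

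**Example 4.1** The weight in (5) cannot be replaced by one that is $o(\|x\|)$, even for solvable monotone $C^\infty$ problems. Let
$$\theta(t):=\int_0^te^{-1/s^2}\sin^2(\pi/s)\,ds,\qquad F(x):=\big(\theta(x_1-x_2),\,-\theta(x_1-x_2)\big).$$
Then $F$ is the gradient of a convex function, and $0\in S$. Put $a_k:=1/\theta(1/k)\to\infty$ and $x^k:=(a_k,a_k-1/k)$. We have $F(x^k)=(1/a_k,-1/a_k)$ and $\nabla F(x^k)=0$. So $\Psi(x^k)$ has a finite positive limit, while $\|\nabla\Psi(x^k)\|=O(1/\|x^k\|)$ by (9) and Prop. 3.1(c).

The penalty is also needed. For $\alpha=0$, $n=1$ and $F\equiv1$, we have $\Psi(x)\to\frac12$ as $x\to\infty$, while $\Psi'(x)=O(x^{-p})$ by (14). So (5) and (6) both fail.

## 5 Gradient inequalities without the weight

In this section we consider mappings of the form

$$F(x)=Mx+G(\Pi x),\tag{16}$$

where $M$ is a matrix, $\Pi$ is an orthogonal projection, and $G:\mathbb R^n\to\mathbb R^n$ is real analytic. Affine mappings have this form with $\Pi=0$.

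Fix $z\in\mathbb R^n$. Call $Z\subseteq\{1,\dots,2n\}$ a *cover* if it contains at least one index from each pair of partners. For a cover $Z$, put
$$S_Z:=\{x\mid\Pi x=z,\ w(x)\ge0,\ w(x)_Z=0\},$$
$$e_Z(x):=\|\Pi x-z\|+\|w(x)_Z\|+\|w(x)_-\|.$$
Since $F(x)=Mx+G(z)$ when $\Pi x=z$, the set $S_Z$ is a polyhedron contained in $S$.

**Lemma 5.1** *There are $\varepsilon,K>0$ with the following property. If $Z$ is a cover and $e_Z(x)\le\varepsilon$, then $S_Z\ne\emptyset$, and the projection $\bar x$ of $x$ onto $S_Z$ satisfies $\|w(x)-w(\bar x)\|\le Ke_Z(x)$.*

**Proof.** If $e_Z(x)\le1$, then $\|G(\Pi x)-G(z)\|\le Ke_Z(x)$. So $x$ violates the linear system describing $S_Z$ by at most $Ke_Z(x)$. There are finitely many covers. For small $\varepsilon$, Property 2.1 therefore gives $S_Z\neq\emptyset$ and $\|x-\bar x\|\le Ke_Z(x)$. Finally, $F(x)-F(\bar x)=M(x-\bar x)+G(\Pi x)-G(z)$. $\square$

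The next lemma is the main step. Differentiating along a curve is the classical way to obtain the Bochnak-Łojasiewicz inequality [4], in which the reference point is fixed. Here the reference solution moves and may escape to infinity. Prop. 3.1(c) shows that its motion contributes terms that are either negligible or of favorable sign.

**Lemma 5.2** *Let $F$ have the form (16), and let $0<\mu\le\frac12$. Suppose that $\|\Pi x-z\|\le K\Psi(x)^\mu$ on $\mathcal L(\gamma_1)$ for some $\gamma_1>0$. Then there are $\gamma_0,c>0$ such that $\|\nabla\Psi(x)\|\ge c\,\Psi(x)^{1-\mu}$ on $\mathcal L(\gamma_0)$.*

**Proof.** For large $R$, the open set $\{x\mid\|\Pi x\|<R\}$ contains $\mathcal L(\gamma_1)$. By (16), the restrictions of $F$, $\Psi$ and $\nabla\Psi$ to this set are definable. Suppose the assertion is false. Then it fails with $\gamma_0=c=1/s$ for every large $s$, and Property 2.2(a) gives a definable curve $x(s)$ with

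$$0<\vartheta(s):=\Psi(x(s))\le1/s,\qquad\|\nabla\Psi(x(s))\|\le\vartheta(s)^{1-\mu}/s.\tag{17}$$

All statements below refer to $s\to\infty$. By (10), $s\vartheta'/\vartheta\to-\beta$ for some $\beta\ge1$.

*Step 1: a curve of solutions.* Put $r:=\vartheta^\mu\to0$ and $w:=w(x(s))$. Each ratio $|w_j|/r$ has a limit in $[0,\infty]$. Let $Z$ be the set of indices for which this limit is finite. By Prop. 3.1(a),
$$|\min\{w_j,w_{j'}\}|\le K\vartheta^{1/2}\le Kr.$$
So $Z$ is a cover, $\|w_-\|=O(r)$, and $w_j/r\to+\infty$ for $j\notin Z$. In particular $e_Z(x(s))=O(r)$.

By Lemma 5.1, $S_Z\ne\emptyset$. The projection $\bar x(s)$ of $x(s)$ onto $S_Z$ is definable. With $\bar w:=w(\bar x(s))$ and $h:=x(s)-\bar x(s)$, the same lemma gives
$$\|h\|=O(r),\qquad\bar w_Z\equiv0,\qquad\bar w_j/w_j\to1\quad(j\notin Z).$$

*Step 2: the motion of the solution.* Since $\Pi\bar x(s)=z$, we have $\Pi\bar x'=0$. Hence $(\bar x',F'(x(s))\bar x')=(\bar x',M\bar x')=\bar w'$. Writing $g=g(x(s))$, we obtain from (9) that
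$$\langle\nabla\Psi(x(s)),\bar x'\rangle=\sum_{j\notin Z}g_j\bar w_j'.$$

Fix $j\notin Z$, and let $\nu_j$ be the exponent of $\bar w_j$. The partner $j'$ lies in $Z$, so $|w_{j'}|/w_j\to0$. Prop. 3.1(c), the symmetry of $\psi$ and (10) give
$$s\,g_j\bar w_j'=(w_jg_j)\cdot\frac{s\bar w_j'}{\bar w_j}\cdot\frac{\bar w_j}{w_j}=2\,(\omega_j+o(1))\,(\nu_j+o(1))\,\psi(w_j,w_{j'}),$$
where $0\le\omega_j\le\min\{1,Kw_j\}$.

If $\nu_j\ge0$, then $\omega_j\nu_j\ge0$. If $\nu_j<0$, then $w_j\to0$, and so $\omega_j\to0$. Since $\psi(w_j,w_{j'})\le\vartheta$, in both cases $s\,g_j\bar w_j'\ge-o(\vartheta)$. Thus
$$s\langle\nabla\Psi(x(s)),\bar x'\rangle\ge-o(\vartheta).$$

*Step 3: conclusion.* It follows that
$$-s\langle\nabla\Psi(x(s)),h'\rangle=-s\vartheta'+s\langle\nabla\Psi(x(s)),\bar x'\rangle\ge(\beta-o(1))\,\vartheta.$$
Applying (10) to the components of $h$ that are not eventually zero, we get $s\|h'\|=O(\|h\|)=O(\vartheta^\mu)$. By (17), the left side above is then $O(\vartheta/s)$. This contradicts $\beta\ge1$. $\square$

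We first apply this to linear complementarity problems.

**Proposition 5.1** *Let $F(x)=Mx+q$.*

(a) *For arbitrary $M$ and $q$, inequality (6) holds on $\mathcal L(\gamma_0)$ for some $\gamma_0,c>0$.*

(b) *Suppose that $M$ is sufficient and the problem is feasible. Then for every $\gamma>0$ there is $c>0$ such that (6) holds on $\mathcal L(\gamma)$.*

(c) *The conclusion of (b) also holds if $M$ is a $P_0$-matrix and $F$ satisfies Condition A.*

**Proof.** (a) Apply Lemma 5.2 with $\Pi=0$, $z=0$ and $\mu=\frac12$.

(b) If the claim fails, then by (a) there is a sequence with

$$\gamma_0\le\Psi(x^k)\le\gamma,\qquad\nabla\Psi(x^k)\to0.\tag{18}$$

Put $w^k:=w(x^k)$, $g^k:=g(x^k)$ and $Eh:=(h,Mh)$, so that $\nabla\Psi(x^k)=E^Tg^k$. The vectors $w^k$ are bounded below. After passing to a subsequence, each coordinate either converges or tends to $+\infty$.

Let $U$ be the set of indices of the second kind, $U'$ the set of their partners, and $Y$ the set of remaining indices. By Prop. 4.1(a), $w^k_{U'}\to0$. So $U\cap U'=\emptyset$, and $Y$ is a union of pairs. By Prop. 3.1(c), $g^k_U\to0$. By continuity, $g_Y^k$ has a limit $g_Y^\infty$.

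We first treat the pairs in $Y$. The vectors $E^Tg^k_{U'}$ converge to $-E^Tg_Y^\infty$. Since linear subspaces are closed, this limit equals $E^T\tilde g$ for some $\tilde g$ supported in $U'$. Thus $(u,v):=\tilde g+g_Y^\infty$ satisfies $u+M^Tv=0$. We have $u_iv_i=0$ for the pairs outside $Y$, and $u_iv_i\ge0$ for those in $Y$. By Lemma 4.1, all these products vanish. Prop. 3.1(b) then shows that $\psi$ vanishes at the limit of each pair in $Y$. Hence $g_Y^\infty=0$ and
$$E^Tg^k_{U'}\to0.$$

Next we treat the other pairs. Let $W:=\{(Eh)_{U'}\mid h\in\mathbb R^n\}$. The vectors $w^k_{U'}$ lie in the closed affine set $(0,q)_{U'}+W$ and tend to zero, so this set equals $W$. Using a linear right inverse, we can write $w^k_{U'}=(Eh^k)_{U'}$ with $h^k\to0$. By the second identity of Prop. 3.1(c),
$$\sum_{j\in U'}(2+o(1))\,\psi(w_j^k,w_{j'}^k)=\sum_{j\in U'}g_j^kw_j^k=\langle E^Tg^k_{U'},h^k\rangle\to0.$$
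Altogether $\Psi(x^k)\to0$, which contradicts (18).

(c) If the claim fails, we again obtain (18), and we argue as in [7]. By Condition A and Prop. 3.1(a), the sequence is bounded. An accumulation point $x$ is stationary and has $\Psi(x)>0$. For $(u,v)=g(x)$, Prop. 3.1 gives $v\neq0$ and $v_i(M^Tv)_i=-u_iv_i<0$ whenever $v_i\ne0$. This is impossible for a $P_0$-matrix. $\square$

We now turn to nonlinear monotone mappings. Define
$$N:=\bigcap_{x\in\mathbb R^n}\ker\big(F'(x)+\nabla F(x)\big),\qquad J:=\tfrac12\big(F'(0)-\nabla F(0)\big),\qquad G(x):=F(x)-Jx,$$
and let $\Pi$ be the orthogonal projection onto $N^\perp$. The following decomposition is an analogue of the splitting of a convex polynomial along its directions of linearity, for which see [21].

**Lemma 5.3** *Let $F$ be monotone.*

(a) *If $t\mapsto\langle d,F(\xi+td)\rangle$ is constant on $\mathbb R$ for some $\xi$, then $d\in N$. For every $d\in N$ and every $x$, we have $F'(x)d=Jd$ and $\nabla F(x)d=-Jd$.*

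(b) *$F(x)=Jx+G(\Pi x)$, and $\langle x-\xi,F(x)-F(\xi)\rangle$ depends only on $\Pi x$ and $\Pi\xi$.*

**Proof.** (a) Let $x^0,x^1$ lie on the line $\xi+\mathbb Rd$, so that $\langle x^1-x^0,F(x^1)-F(x^0)\rangle=0$. For $\lambda\in[0,1]$, put $x^\lambda:=(1-\lambda)x^0+\lambda x^1$ and $y^\lambda:=(1-\lambda)F(x^0)+\lambda F(x^1)$. For every $x$,
$$\langle x-x^\lambda,F(x)-y^\lambda\rangle=(1-\lambda)\langle x-x^0,F(x)-F(x^0)\rangle+\lambda\langle x-x^1,F(x)-F(x^1)\rangle\ge0.$$
Taking $x=x^\lambda+\varepsilon h$ with arbitrary $h$ and letting $\varepsilon\downarrow0$, we get $F(x^\lambda)=y^\lambda$. Hence $F(\xi+td)=F(\xi)+tb$ for a vector $b$ with $\langle b,d\rangle=0$.

For fixed $x$, the function $t\mapsto\langle x-\xi-td,F(x)-F(\xi)-tb\rangle$ is affine and nonnegative, so its slope is zero. That is,
$$\langle d,F(x)-F(\xi)\rangle=-\langle b,x-\xi\rangle.$$
Differentiation gives $\nabla F(x)d=-b$, and so $\langle d,\nabla F(x)d\rangle=0$. The matrix $F'(x)+\nabla F(x)$ is symmetric and positive semidefinite, so it annihilates $d$. Thus $d\in N$, $F'(x)d=b$ and $Jd=b$.

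Conversely, for $d\in N$ the function $t\mapsto\langle d,F(td)\rangle$ has zero derivative. So the preceding argument applies to every $d\in N$.

(b) The matrix $J$ is skew-symmetric. By (a), $G'(x)d=0$ and $\nabla G(x)d=0$ for $d\in N$. Therefore $G(x)=G(\Pi x)$ and $G(x)-G(\xi)\in N^\perp$. Hence $\langle x-\xi,F(x)-F(\xi)\rangle=\langle\Pi x-\Pi\xi,G(\Pi x)-G(\Pi\xi)\rangle$. $\square$

The next lemma verifies the hypothesis of Lemma 5.2. Its last step follows the way Luo and Tseng [17] combine Hoffman's bound with a growth estimate.

**Lemma 5.4** *Let $F$ be monotone and real analytic on $\mathbb R^n$, and let the NCP be feasible.*

(a) *$S\ne\emptyset$, and $\operatorname{dist}(\cdot,S)$ is bounded on every level set.*

(b) *There are $z\in\mathbb R^n$, an integer $m\ge1$ and $\gamma_1>0$ such that $\|\Pi x-z\|\le K\Psi(x)^{1/(2m)}$ on $\mathcal L(\gamma_1)$. If $F$ is a nonconstant polynomial mapping, one can take $m=\deg F$.*

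**Proof.** (a) Let $\hat x$ be feasible. Consider the convex cone
$$T:=\{(d,b)\in\mathbb R^{2n}_+\mid\langle d,F(\xi)\rangle+\langle b,\xi\rangle\le0\ \text{ for all }\xi\in\mathbb R^n\},$$
and let $V$ be its linear span. For $(d,b)\in T$ and $t\ge0$,
$$0\le\langle d,F(\hat x)\rangle\le\langle d,F(\hat x+td)\rangle\le-\langle b,\hat x+td\rangle\le0.$$
By analyticity, $\langle d,F(\hat x+td)\rangle=0$ for all real $t$, so $d\in N$. The function $\xi\mapsto\langle d,F(\xi)\rangle+\langle b,\xi\rangle$ then has the constant gradient $b-Jd$. It is nonpositive everywhere and nonnegative at $\hat x$, so it vanishes identically. By linearity, every $(d,b)\in V$ satisfies

$$d\in N,\qquad b=Jd,\qquad\langle d,F(\xi)\rangle+\langle b,\xi\rangle=0\ \text{ for all }\xi.\tag{19}$$

In particular, $T=V\cap\mathbb R_+^{2n}$ is polyhedral.

We claim that $\operatorname{dist}(w(x),V)$ is bounded on $\mathcal L(\gamma)$. Suppose not. Then there are $x^k\in\mathcal L(\gamma)$ such that the components $r^k$ of $w(x^k)$ in $V^\perp$ satisfy $\|r^k\|\to\infty$ and $r^k/\|r^k\|\to r$. For each $\xi$, (19) and monotonicity give
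$$\langle r^k,(F(\xi),\xi)\rangle=\langle x^k,F(\xi)\rangle+\langle F(x^k),\xi\rangle\le\langle x^k,F(x^k)\rangle+\langle\xi,F(\xi)\rangle.$$
The right side is bounded by Prop. 4.1(a), so $\langle r,(F(\xi),\xi)\rangle\le0$.

Choose $t^0\in T$ with maximal support. If $t_j^0=0$, then the $j$th coordinate vanishes on $V$. In that case $r_j^k=w_j(x^k)\ge-K$, and so $r_j\ge0$. Hence $r+\lambda t^0\in T$ for large $\lambda$, which gives $r\in V$. But $r$ is a unit vector in $V^\perp$. This proves the claim.

By the claim and (19), $\Pi x$ is bounded on level sets. By Prop. 4.2, there is thus a sequence with $\Psi(x^k)\to0$ along which $\Pi x^k$ converges. Apply Lemma 5.1 with $z$ equal to this limit, and with the cover that selects a smaller entry of each pair in $w(x^k)$. It yields a solution $x^*$.

For $(d,b)\in T$, we have $F(x^*+d)=F(x^*)+b\ge0$. By (19), $\langle x^*+d,F(x^*)+b\rangle=0$, so $x^*+d\in S$. By the claim and Property 2.1, $\operatorname{dist}(w(x),T)$ is bounded on $\mathcal L(\gamma)$. Therefore so is $\operatorname{dist}(x,S)$.

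(b) Fix $x^*\in S$ and put $z:=\Pi x^*$. If $N=\mathbb R^n$, there is nothing to prove. Otherwise, for unit vectors $d\in N^\perp$, let
$$\chi_d(t):=\langle d,F(x^*+td)-F(x^*)\rangle.$$
This function is analytic and nondecreasing, and by Lemma 5.3(a) it is not identically zero. Its Taylor coefficients $c_j(d)$ at $0$ are continuous in $d$. By compactness, there is $m$ such that $\max_{1\le j\le m}|c_j(d)|\ge c$ for all these $d$. For polynomial $F$, the choice $m=\deg F$ works.

All norms on the polynomials of degree at most $m$ are equivalent. So for $0\le t\le1$,
$$\chi_d(t)=\max_{0\le\lambda\le1}|\chi_d(\lambda t)|\ge\max_{0\le\lambda\le1}\Big|\sum_{j=1}^mc_j(d)t^j\lambda^j\Big|-Kt^{m+1}\ge ct^m-Kt^{m+1},$$
uniformly in $d$. Since $\chi_d$ is nondecreasing, it follows that $\chi_d(t)\ge c\min\{t^m,1\}$ for all $t\ge0$.

Write $\Pi x-z=\delta d$, with $\delta\ge0$ and $d\in N^\perp$ a unit vector. Lemma 5.3(b) gives

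$$\Gamma(x):=\langle x-x^*,F(x)-F(x^*)\rangle=\delta\chi_d(\delta)\ge c\,\delta\min\{\delta^m,1\}.\tag{20}$$

On the other hand, by Prop. 3.1(a),
$$\Gamma(x)=\langle x,F(x)\rangle-\langle x^*,F(x)\rangle-\langle x,F(x^*)\rangle\le K\big(\Psi(x)^{1/2}+\Psi(x)\big).$$
Put $\zeta:=\min\{x,F(x)\}$ and $\rho:=\|\zeta\|\le K\Psi(x)^{1/2}$. We conclude that $\delta$ and $\rho$ are uniformly small on $\mathcal L(\gamma_1)$ when $\gamma_1$ is small. Lemma 5.1 then gives $\bar x\in S$ with $\Pi\bar x=z$ and $\|w(x)-w(\bar x)\|\le K(\rho+\delta)$.

The vectors $x-\zeta$ and $F(x)-\zeta$ are nonnegative and orthogonal, so
$$\langle x-\zeta-\bar x,\ F(x)-\zeta-F(\bar x)\rangle\le0.$$
Together with (20) and Lemma 5.3(b), this yields
$$c\,\delta^{m+1}\le\langle x-\bar x,F(x)-F(\bar x)\rangle\le\langle\zeta,\ x-\bar x+F(x)-F(\bar x)\rangle\le K\rho(\rho+\delta).$$
Hence either $\delta\le\rho$ or $\delta^m\le K\rho$. In both cases $\delta\le K\Psi(x)^{1/(2m)}$. $\square$

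**Proposition 5.2** *Let $F$ be monotone and real analytic on $\mathbb R^n$, and let the NCP be feasible. Then there are an integer $m\ge1$ and $\gamma_0,c>0$ such that*
$$\|\nabla\Psi(x)\|\ge c\,\Psi(x)^{1-\frac1{2m}}\qquad\text{for all }x\in\mathcal L(\gamma_0).$$
*If $F$ is a nonconstant polynomial mapping, one can take $m=\deg F$. If the NCP is strictly feasible, then $\gamma_0$ can be any positive number, with $c$ depending on it.*

**Proof.** By Lemma 5.3(b), $F$ has the form (16). By Lemma 5.4(b), Lemma 5.2 applies with $\mu=1/(2m)$. In the strictly feasible case, Prop. 4.1 bounds $\|\nabla\Psi\|$ away from zero on $\{\gamma_0\le\Psi\le\gamma\}$ for every $\gamma$. This gives the last assertion. $\square$

**Example 5.1** Let $m$ be odd and $F_i(x)=(x_i-1)^m$ for all $i$. At $x=(1+t,1,\dots,1)$ with $t\downarrow0$, the value $\Psi(x)$ is of exact order $t^{2m}$. By (9) and Prop. 3.1(c), $\|\nabla\Psi(x)\|=O(t^{2m-1})$. So the exponent $1-1/(2m)$ cannot be lowered in any dimension.

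## 6 Convergence of descent methods

The passage from a gradient inequality to convergence and rates is standard, see [1, 2]. No boundedness of the iterates has to be assumed here. Prop. 4.2 brings them into $\mathcal L(\gamma_0)$, and the inequalities of Sec. 5 hold on all of that set.

**Proposition 6.1** *Let the NCP be feasible. Suppose either that $F$ is affine with a sufficient matrix, and put $m=1$, or that $F$ is monotone and real analytic on $\mathbb R^n$, and take $m$ from Prop. 5.2.*

(a) *Every descent sequence converges to a solution $x^\infty$, and $\|x^k-x^\infty\|\le K\Psi(x^k)^{1/(2m)}$ for large $k$.*

(b) *Let $p\ge2$, and let $\{x^k\}$ be generated by steepest descent. If $m=1$, then $\Psi(x^k)\to0$ Q-linearly and $x^k\to x^\infty$ R-linearly. If $m>1$, then*
$$\Psi(x^k)=O\big(k^{-m/(m-1)}\big),\qquad\|x^k-x^\infty\|=O\big(k^{-1/(2m-2)}\big).$$

**Proof.** Write $\Psi_k=\Psi(x^k)$ and $\mu=1/(2m)$. We may assume that all $\Psi_k>0$, since otherwise the sequence stops at a solution.

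(a) By Prop. 4.2, $\Psi_k\to0$. So (7) holds at $x^k$ for large $k$, by Prop. 5.1 or Prop. 5.2. The concavity of $t^\mu$ and (15) give

$$\Psi_k^\mu-\Psi_{k+1}^\mu\ge\mu\Psi_k^{\mu-1}(\Psi_k-\Psi_{k+1})\ge\mu\sigma c\,\|x^{k+1}-x^k\|.\tag{21}$$

Summing this inequality proves the claim.

(b) For $p\ge2$, the function $\phi_p$ is twice continuously differentiable away from the origin, with Hessian of size $O(1/\|(a,b)\|)$. By (12), $\nabla\psi$ is a linear combination of
$$\phi_p\nabla\phi_p,\qquad a_+b_+\nabla\phi_p,\qquad(\phi_p)_-\,(b,a),\qquad a_+b_+\,(b,a),\qquad(ab)_+\,(b,a),$$
each taken to be zero at the origin. All of these are locally Lipschitz, and hence so is $\nabla\Psi$.

By (a), the iterates and the trial points of the line search stay in a bounded set. So the step sizes $t_k$ are bounded away from zero. For large $k$ we obtain
$$\Psi_{k+1}\le\Psi_k-c\,\Psi_k^{2-1/m}.$$
For $m=1$ this is Q-linear convergence. For $m>1$, put $\lambda:=1-1/m$. By the convexity of $t^{-\lambda}$,
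$$\Psi_{k+1}^{-\lambda}-\Psi_k^{-\lambda}\ge\lambda\Psi_k^{-\lambda-1}(\Psi_k-\Psi_{k+1})\ge\lambda c,$$
so $\Psi_k=O(k^{-1/\lambda})$. The rates for $x^k$ follow from (a). $\square$

Estimate (21) also shows that the hypotheses of Prop. 5.1(b) cannot simply be dropped. Suppose that (6) holds on $\mathcal L(\gamma)$. Then steepest descent started at $x\in\mathcal L(\gamma)$ converges to a stationary point within distance $K\Psi(x)^{1/2}$ of $x$, and this point is a solution by (6). So feasibility is necessary for (6) to hold on a nonempty level set.

Nor can "sufficient" be replaced by "$P_0$". The mapping
$$F(x)=(0,\ x_2+x_3-x_1,\ x_2+x_3-x_1+1)$$
has a $P_0$-matrix, the origin is a solution, and all solutions have $x_3=0$. The points $(2t+1,t,t)$ with $t\ge0$ lie in one level set and have distance at least $t$ from $S$. Hence (6) fails on that level set.

## 7 Final Remarks

We have shown that the penalty in (3), introduced to bound level sets under strict feasibility, remains effective for monotone problems that are only feasible. In particular, for $p\ge2$, steepest descent on $\Psi$ converges linearly from any starting point on every feasible monotone linear complementarity problem.

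The results have the following limits. The constants in (6) and (7) come from arguments by contradiction and are not explicit. For nonlinear analytic mappings without a strictly feasible point, we proved (7) only on a sufficiently low level set. For monotone mappings that are neither analytic nor strictly feasible, we proved that descent sequences are minimizing, but not that they are bounded. We do not claim that the exponent $p+\frac12$ in (5) is optimal. Finally, monotonicity and the $P_*(\kappa)$ property are assumed on all of $\mathbb R^n$, as monotonicity is in [7]. Mappings that are monotone only on the nonnegative orthant are not covered.
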